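\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,booktabs}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtcolorbox{HighlightBox}{colback=blue!5,colframe=blue!40!white}
\newtcolorbox{QuestionBox}{colback=green!5,colframe=green!50!black,title=Question}

\declaretheorem[name=Theorem,numberwithin=section]{thm}
\declaretheorem[name=Proposition,sibling=thm]{prop}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lhat}{\hat L(D,\theta)}

\title{PAC-Chernoff Bounds: A Proof by Averaging\\ over the Failure Event}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PAC-Chernoff bound of Masegosa and Ortega controls the generalization gap of every model in a finite class by its inverse rate function, an infimum over a free parameter $\lambda$. We prove it, with the same hypotheses and constants, by applying Jensen's inequality on the event where it fails. The proof does not use Chernoff's tail bound, the rate function, an optimal $\lambda$, or a limiting argument. Their tightness result and their theorem on smoother interpolators then follow in a few lines, with no calculus or convex duality. We also show that the step we remove is a real obstacle. With high probability, for every model with zero training loss, no optimal $\lambda$ exists and the rate function cannot be inverted at the required level. Averaging over an event is a classical device, and the simplification comes from the event to which it is applied.
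\end{abstract}

\section{Introduction}\label{sec:intro}

A large model class usually contains many \emph{interpolators}, models whose training loss is zero or nearly so, and their expected losses can be very different. To tell them apart, \citet{mo} use a bound whose complexity term depends on the model and on the data distribution. For a class of $k^p$ models and a sample $D$ of size $n$, it says that with probability at least $1-\delta$ every model $\theta$ satisfies
\begin{equation}\label{eq:intro}
L(\theta)\le \Lhat+\inf_{\lambda>0}\frac{J_\theta(\lambda)+s}{\lambda},
\qquad s=\frac1n\ln\frac{k^p}{\delta}.
\end{equation}
Here $L$ is the expected loss, $\hat L$ is the training loss, and $J_\theta$ is the cumulant-generating function of $L(\theta)$ minus the loss on one example. This \emph{PAC-Chernoff bound} is the theorem on which their paper is built.

For a fixed $\lambda$, the inequality follows from Markov's inequality and a union bound. The remaining work is to reach the infimum. \citet{mo} do this by passing to the Legendre transform of $J_\theta$ and inverting it. \citet{vanerven}, who states an equivalent bound, chooses a minimizing $\lambda$. Neither operation is always possible. The argument of \citet{pinelisA} covers all cases, using a generalized inverse and a limit of tail probabilities.

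\begin{QuestionBox}
Can the PAC-Chernoff bound be proved without inverting a function, attaining the infimum, or approximating it?
\end{QuestionBox}

\subsection{Our Contribution}

It can. Fix a model, let $G=L(\theta)-\Lhat$, and let $A$ be the event that \eqref{eq:intro} fails for it. If $\Prob(A)\ge e^{-ns}$, then independence and Jensen's inequality give, for every $\lambda>0$,
\[
e^{nJ_\theta(\lambda)}=\E\big[e^{n\lambda G}\big]\ \ge\ e^{-ns}\,e^{n\lambda\E[G\mid A]}.
\]
So the average of $G$ over $A$ is at most the infimum in \eqref{eq:intro}, although $G$ exceeds that infimum everywhere on $A$. Hence $\Prob(A)<e^{-ns}=\delta/k^p$, and a sum over the models finishes the proof (Theorem~\ref{thm:main}).

We then derive, directly from the definitions, the tightness of the bound for interpolators (Proposition~\ref{prop:tight}) and the other result that \citet{mo} single out as a main one, on smoother interpolators (Theorem~\ref{thm:smooth}). Proposition~\ref{prop:degenerate} shows that the cases where inversion and minimization break down include, with high probability, every model with zero training loss.

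We \emph{do not claim} that the bound is new, nor that the use of Jensen's inequality on an event is new; for the latter see \citet[Chapter~2]{massart} and \citet{evar}. We \emph{do claim} a complete proof in which the infimum needs no separate treatment. Section~\ref{sec:related} compares it with the earlier arguments.

\section{Preliminaries}\label{sec:prelim}

The setting is that of \citet{mo}. The sample $D\sim\nu^n$ consists of $n\ge1$ independent pairs $(y_i,x_i)$ with law $\nu$. A model $\theta$ has a measurable loss $\ell(y,x,\theta)$, and
\[
L(\theta)=\E_\nu[\ell(y,x,\theta)],\qquad
\Lhat=\frac1n\sum_{i=1}^n\ell(y_i,x_i,\theta).
\]
The class $\Theta$ has $k^p$ members, corresponding to $p$ parameters with $k$ possible values each. Throughout, $\delta\in(0,1)$ is fixed and
\[
s:=\frac1n\ln\frac{k^p}{\delta}>0,\qquad\text{so that}\qquad e^{-ns}=\frac{\delta}{k^p}.
\]
We keep their standing assumption.

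\begin{assumption}\label{ass}
Every model $\theta$ under consideration has $\ell(y,x,\theta)\ge0$ for $\nu$-almost every $(y,x)$, and $L(\theta)<\infty$.
\end{assumption}

The loss may be unbounded, may have infinite variance, and may have atoms or be constant.

\section{The Rate Function and Its Inverse}\label{sec:rate}

\begin{definition}[\citealp{mo}]\label{def:rate}
For $\lambda>0$ and $a,t\ge0$, the cumulant-generating function, the rate function and the inverse rate function of a model $\theta$ are
\begin{gather*}
J_\theta(\lambda)=\ln\E_\nu\big[e^{\lambda(L(\theta)-\ell(y,x,\theta))}\big],\\
\I_\theta(a)=\sup_{\lambda>0}\big(\lambda a-J_\theta(\lambda)\big),
\qquad
\I_\theta^{-1}(t)=\inf_{\lambda>0}\frac{J_\theta(\lambda)+t}{\lambda}.
\end{gather*}
\end{definition}

For us $\I_\theta^{-1}$ is only a name for this infimum. We never use that it inverts $\I_\theta$, and $\I_\theta$ plays no part in the main theorem or its proof.\footnote{\citet{mo} use the supremum for $a<L(\theta)-m_\theta$, where $m_\theta$ is the essential infimum of the loss, and set $\I_\theta(a)=\infty$ for $a>L(\theta)-m_\theta$. The supremum is also infinite there, because $J_\theta(\lambda)\le\lambda(L(\theta)-m_\theta)$.}

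Jensen's inequality gives $J_\theta(\lambda)\ge0$, and $\ell\ge0$ gives $J_\theta(\lambda)\le\lambda L(\theta)$. Since $\inf_{\lambda>0}t/\lambda=0$, we have
\begin{equation}\label{eq:range}
0\le J_\theta(\lambda)\le\lambda L(\theta)
\qquad\text{and}\qquad
0\le\I_\theta^{-1}(t)\le L(\theta).
\end{equation}
In particular both functions are finite. No other preparation is needed.

\section{One Average Controls the Generalization Gap}\label{sec:main}

This section states the results. They are proved in full in Appendix~\ref{app}.

\subsection{The Bound and Its Tightness for Interpolators}\label{sec:bound}

The first two statements are due to \citet{mo}.

\begin{restatable}[PAC-Chernoff Bound]{thm}{ThmMain}\label{thm:main}
With probability at least $1-\delta$ over $D\sim\nu^n$, every $\theta\in\Theta$ satisfies
\[
L(\theta)\le\Lhat+\I_\theta^{-1}\Big(\tfrac1n\ln\tfrac{k^p}{\delta}\Big).
\]
\end{restatable}

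Markov's inequality produces a different exceptional event for each $\lambda$, so one has to pick the best of them or take a limit. Our proof fixes a single event before $\lambda$ appears. Every $\lambda$ then bounds the same number, the average gap on that event, and a number lying below every member of a set lies below its infimum.

Call the event on which the conclusion of Theorem~\ref{thm:main} holds the \emph{good event}. All later results hold on it, so they cost no further probability.

\begin{restatable}{prop}{PropTight}\label{prop:tight}
On the good event, for every $\epsilon\ge0$, every $\theta\in\Theta$ with $\Lhat\le\epsilon$ satisfies
\[
0\le L(\theta)-\I_\theta^{-1}(s)\le\epsilon.
\]
\end{restatable}

\subsection{Comparing Interpolators by Smoothness}\label{sec:smooth}

\begin{definition}[\citealp{mo}]
We say that $\theta$ is \emph{$\beta$-smoother} than $\theta'$ when $\I_\theta(a)\ge\I_{\theta'}(a)$ for all $a\in(0,\beta]$.
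\end{definition}

Their second main theorem compares an interpolator in $\Theta$ with a model from any class $\Theta'$ satisfying Assumption~\ref{ass}.

\begin{restatable}{thm}{ThmSmooth}\label{thm:smooth}
On the good event, the following holds for all $\epsilon\ge0$, $\theta\in\Theta$ and $\theta'\in\Theta'$. If $\Lhat\le\epsilon$ and $\theta$ is $\I_\theta^{-1}(s)$-smoother than $\theta'$, then $L(\theta)\le L(\theta')+\epsilon$.
\end{restatable}

The original proof turns the inequality between the rate functions into one between their inverses. It is enough to look at where each is finite: $\I_\theta$ is finite below $\I_\theta^{-1}(s)$, whereas $\I_{\theta'}$ is infinite above $L(\theta')$.

\subsection{Exact Interpolators Have No Optimal Parameter}\label{sec:degenerate}

One might hope to shorten the earlier proofs by dismissing a non-attained infimum as an exceptional case. The next result, which is not needed for those above, shows that this would dismiss every model that fits the sample exactly.

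\begin{restatable}{prop}{PropDeg}\label{prop:degenerate}
On the good event, every $\theta\in\Theta$ with $\Lhat=0$ has the following properties.
\begin{enumerate}
\item[(i)] No $\lambda>0$ attains the infimum that defines $\I_\theta^{-1}(s)$.
\item[(ii)] The equation $\I_\theta(a)=s$ has no solution in $[0,L(\theta))$.
\item[(iii)] The function $\I_\theta^{-1}$ is constant on $[s,\infty)$.
\end{enumerate}
\end{restatable}

For a concrete case, take a loss equal to $0$ or $1$ with probability $1/2$ each. Let $k\ge2$ and $p\ge n$, so that $s>\ln2$. Then
\[
\frac{J_\theta(\lambda)+s}{\lambda}=\frac12+\frac{s-\ln2+\ln(1+e^{-\lambda})}{\lambda},
\]
so $\I_\theta^{-1}(s)=1/2$ and the infimum is not attained. Moreover,
\[
\Prob\big(L(\theta)-\Lhat\ge\I_\theta^{-1}(s)\big)=2^{-n}>e^{-ns}.
\]
An intermediate step in the proof of \citet{mo} bounds this probability by $e^{-ns}$, so that step needs a repair. Their theorem is unaffected, since it fails only when the gap is \emph{strictly} larger than $\I_\theta^{-1}(s)$. \citet[Proposition~2.1]{pinelisA} characterizes the distributions for which the non-strict tail bound is false.

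\begin{HighlightBox}
Inversion and minimization both break down for exact interpolators. Averaging over the failure event treats these models in the same way as all others.
\end{HighlightBox}

\section{Related Work}\label{sec:related}

All the proofs discussed here, ours included, use the factorization of exponential moments that underlies the bound of \citet{chernoff}, and all need a union bound to pass from one model to the class. Table~\ref{tab} lists what each needs besides these two steps.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{3.6cm}p{2.9cm}p{5.1cm}p{2.2cm}}
\toprule
Argument & Basic inequality & Extra step to reach the infimum & Covers exact interpolators\\
\midrule
\citet{mo} & Chernoff's bound & solve $\I_\theta(a)=s$ & not as written\\
\citet{vanerven} & Markov & choose a minimizing $\lambda$ & not as written\\
\citet{pinelisA} & Chernoff's bound & generalized inverse, its formula as an infimum, a limit of tails & yes\\
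van Erven's, repaired & Markov & minimizing sequence, a limit of events & yes\\
This paper & Jensen & none & yes\\
\bottomrule
\end{tabular}
\caption{Routes to Theorem~\ref{thm:main}.}\label{tab}
\end{table}

Lemma~5 of \citet{vanerven}, with a uniform prior, is equivalent to Theorem~\ref{thm:main}; his $M_\lambda(\theta)$ equals $L(\theta)-J_\theta(\lambda)/\lambda$. His proof can be completed in a routine way. Choose $\lambda_j$ so that $r_j=(J_\theta(\lambda_j)+s)/\lambda_j$ decreases to the infimum, bound the probability that the gap exceeds $r_j$ by Markov's inequality, and use continuity of probability along these increasing events. This is the shortest complete alternative that we know. The one-model statement also follows from inequality~(2.4) and Proposition~1.5 of \citet{pinelisA}. The PAC-Bayes version of \citet{casado} allows infinite classes, but for a finite class it replaces $s$ by the larger $\frac1{n-1}\ln\frac{nk^p}{\delta}$.

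The closest precedent for our proof is in \citet[Chapter~2]{massart}, which we describe from memory. There, Jensen's inequality gives bounds of the form $\E[Z\mid A]\le\varphi(\ln(1/\Prob(A)))$ for all events $A$. A tail bound follows by taking $A=\{Z\ge\varphi(x)\}$ and cancelling $\varphi$ from both sides. The cancellation requires $\varphi$ to be strictly increasing, which Proposition~\ref{prop:degenerate}(iii) rules out here. We fix the level $s$ and define the event by a strict inequality, so there is nothing to cancel.

In the theory of risk measures, $\I_\theta^{-1}(s)$ is the entropic value-at-risk of the gap at tail probability $e^{-ns}$. It dominates the conditional value-at-risk, which in turn dominates the quantile \citep{evar,pinelisB}. Our argument can be read as this chain of inequalities collapsed onto one event, so that neither intermediate quantity has to be defined.

\section{Conclusions and Limitations}\label{sec:conclusions}

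The PAC-Chernoff bound follows from independence, Jensen's inequality on the failure event, and a sum over the models. Tightness and the smoothness theorem need only the elementary bounds \eqref{eq:range} in addition. The derivatives of $J_\theta$, their limits at infinity, and the duality between $\I_\theta$ and $\I_\theta^{-1}$, which \citet{mo} develop or cite beforehand, are unnecessary for all three results.

\subsection{Discussion of Limitations}

The earlier proofs were already short, and what we offer is a streamlining of classical ideas. Against the repaired form of van Erven's argument the gain is modest: the minimizing sequence and the limit disappear, and Jensen's inequality replaces Markov's. Countable additivity is still used, through the basic fact that a strictly positive random variable has a strictly positive mean. We do not improve the bound or extend it to uncountable classes, and we do not revisit its applications to regularization, invariances and double descent.

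\appendix
\section{Theorems and Proofs}\label{app}

\subsection{The Bound and Its Tightness (go back to Section~\ref{sec:bound})}

\ThmMain*
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\theta\in\Theta$. Let $G=L(\theta)-\Lhat$, which is integrable by Assumption~\ref{ass}, and let $A=\{G>\I_\theta^{-1}(s)\}$. Suppose that $\Prob(A)\ge e^{-ns}$. For every $\lambda>0$,
\[
e^{nJ_\theta(\lambda)}
=\E\big[e^{n\lambda G}\big]
\ \ge\ \Prob(A)\,\E\big[e^{n\lambda G}\mid A\big]
\ \ge\ e^{-ns}\,e^{n\lambda\E[G\mid A]},
\]
by independence of the examples, positivity of the exponential, and Jensen's inequality, in that order. Thus $\E[G\mid A]\le(J_\theta(\lambda)+s)/\lambda$ for every $\lambda>0$, that is, $\E[G\mid A]\le\I_\theta^{-1}(s)$. This is impossible, because $G>\I_\theta^{-1}(s)$ everywhere on $A$. Hence $\Prob(A)<e^{-ns}=\delta/k^p$. Summing over the $k^p$ models proves the theorem.
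\end{proof}

\PropTight*
\begin{proof}[Proof of Proposition~\ref{prop:tight}]
The lower bound is part of \eqref{eq:range}. On the good event, $L(\theta)-\I_\theta^{-1}(s)\le\Lhat\le\epsilon$.
\end{proof}

\subsection{Smoothness (go back to Section~\ref{sec:smooth})}

\ThmSmooth*
\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Put $\beta=\I_\theta^{-1}(s)$. On the good event $L(\theta)\le\beta+\epsilon$, so it suffices to show that $\beta\le L(\theta')$. If this fails, choose $a$ with $L(\theta')<a<\beta$; then $a\in(0,\beta]$. By the definition of $\beta$, we have $\lambda a\le J_\theta(\lambda)+s$ for all $\lambda>0$, so $\I_\theta(a)\le s$. By \eqref{eq:range},
\[
\I_{\theta'}(a)\ge\sup_{\lambda>0}\lambda\big(a-L(\theta')\big)=\infty.
\]
This contradicts $\I_\theta(a)\ge\I_{\theta'}(a)$.
\end{proof}

\subsection{Exact Interpolators (go back to Section~\ref{sec:degenerate})}

\PropDeg*
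\begin{proof}[Proof of Proposition~\ref{prop:degenerate}]
Proposition~\ref{prop:tight} with $\epsilon=0$ gives $\I_\theta^{-1}(s)=L(\theta)$. Therefore
\begin{equation}\label{eq:sat}
f(\lambda):=\lambda L(\theta)-J_\theta(\lambda)
=-\ln\E_\nu\big[e^{-\lambda\ell(y,x,\theta)}\big]\le s
\qquad\text{for all }\lambda>0.
\end{equation}

(i) A minimizer $\lambda$ would satisfy $f(\lambda)=s>0$. The loss, which is nonnegative, would then be positive with positive probability. This gives $f(2\lambda)>f(\lambda)=s$, contradicting \eqref{eq:sat}.

(ii) Write $a=uL(\theta)$ with $0\le u<1$. Since $J_\theta\ge0$, we have $\lambda a-J_\theta(\lambda)\le uf(\lambda)\le us$ for all $\lambda>0$. So $\I_\theta(a)\le us<s$.

(iii) For $t\ge s$, Definition~\ref{def:rate} and \eqref{eq:range} give $L(\theta)=\I_\theta^{-1}(s)\le\I_\theta^{-1}(t)\le L(\theta)$.
\end{proof}

\end{document}
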